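# Online Convex Optimization with Hidden Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online convex optimization (OCO) with unbounded memory, each loss depends on all earlier decisions. The standard algorithm only queries the loss of holding a decision fixed, but its step size must be tuned to the memory. We ask whether one sequence of decisions can be nearly optimal for every memory at once, when the memory is never revealed to the learner. We show that it can. Our algorithm is deterministic, stores $O(\log T)$ vectors, and has policy regret $O(\sqrt{mT\log(em)})$ for every memory length $m$. The optimal rate for known $m$ is $\Theta(\sqrt{mT})$, and we prove that the extra logarithm is unavoidable. Both bounds extend to unbounded memory. For nonincreasing memory profiles they determine, up to universal constants, the whole trade-off between regret without memory and regret with memory. We apply the results to performative prediction with unknown response times and to online control of a plant of which only the steady-state gain is known.

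## 1 Introduction

Many sequential decisions have lasting effects. A control input moves a physical system for some time after it is applied, and a population responds gradually to a deployed model. OCO with finite memory (Anava et al., 2015) describes such problems by letting each loss depend on the last $m$ decisions. Kumar, Dean and Kleinberg (2023) allow dependence on the entire past through linear dynamics. They bound the policy regret in terms of an effective memory capacity $H_p$, and show that the bound is tight in the worst case.

Their algorithm uses the memory in a very limited way. It runs follow-the-regularized-leader (FTRL) on the losses that a constant decision would incur. Given the gradients of these losses, the dynamics enter only through the step size. However, this one number matters. Suppose the gradients have norm at most one. The step size tuned to $m$ gives regret $O(\sqrt{mT})$, while the usual memoryless step size only gives $O(m\sqrt T)$. The gradients need not contain any information about $m$, so the learner cannot estimate it. This situation arises whenever one knows where a system will settle, but not how long it will take. It leads to the question of this paper: *does the learner need to know anything about the memory?*

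**Contributions.** We call a learner *blind* if it observes only the losses of constant decisions (Section 2).

We give a blind algorithm whose iterates move like a random walk at every time scale, unless it is beating the benchmark by enough to pay for the extra movement (Theorem 3.1). A single run satisfies a policy regret bound for every history space and all linear dynamics (Theorem 3.2). For memory length $m$ the bound is $O(\sqrt{mT\log(em)})$.

We prove a matching lower bound for nonincreasing memory profiles, for every level of regret demanded in the memoryless case (Theorem 3.3 and Corollary 3.4). In particular, hiding the memory length costs a factor $\Theta(\sqrt{\log m})$ (Theorem 3.5).

We then give a controller with $O(\sqrt T)$ regret against constant inputs on every stable linear plant with a given steady-state gain (Theorem 4.1). For deterministic controllers the logarithmic price remains necessary even when all states and cost functions are observed (Theorem 4.2). We also treat performative prediction with unknown response times (Theorem 4.3).

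**Related work.** The closest work is Kumar et al. (2023). We use their framework, their bound on the cost of memory, and their observation that an adversary can penalize decisions that the learner has already made. Zhao et al. (2023) also obtain the optimal dependence on a known memory length. Qiu et al. (2026) and Jacobsen et al. (2026) give parameter-free and strongly adaptive algorithms for time-varying memory, with the memory lengths supplied in advance. Abdullah et al. (2026) reduce memory to delay using gradients with respect to individual past decisions, which a blind learner does not have. Arora et al. (2012) choose a batch length without knowing $m$, and their bound is linear in $m$.

Logarithmic prices of adaptation are known for other unknown parameters (Lepski, 1990; McMahan and Orabona, 2014; Carmon and Hinder, 2024). Koolen (2013) studies regret trade-offs between comparators. To our knowledge, neither the upper nor the lower bound proved here was known for memory. Section 3 credits the techniques we use, and Section 4 discusses work on the applications.

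## 2 Framework

**Notation.** Logarithms are natural. The letters $c,C$ denote positive universal constants whose values may change, and $O,\Omega,\Theta$ hide only such constants. The horizon is $T\ge2$.

### 2.1 Setup

The decision set $\mathcal X$ is a closed convex subset of $\mathcal W$, which is a Hilbert space or a finite-dimensional normed space. The history space $\mathcal H$ is a Banach space, and $A:\mathcal H\to\mathcal H$ and $B:\mathcal W\to\mathcal H$ are bounded linear operators. An oblivious adversary fixes losses $f_t:\mathcal H\to\mathbb R$. Starting from $h_0=0$, the decision $x_t$ produces the history $h_t=Ah_{t-1}+Bx_t$. The loss of a constant decision and the policy regret are
$$
\tilde f_t(x)=f_t\Big(\sum_{k=0}^{t-1}A^kBx\Big),\qquad
R_T=\sum_{t=1}^Tf_t(h_t)-\min_{x\in\mathcal X}\sum_{t=1}^T\tilde f_t(x).
$$

Under the *linear sequence dynamics* of Kumar et al., $\mathcal H$ is a weighted $\ell^{p'}$-direct sum of copies of $\mathcal W$, and $A^kB$ maps into the $k$-th copy. We call $p\in[1,2]$ *admissible* if $p=1$, or if the problem has such dynamics with $p'\ge p$.

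### 2.2 Assumptions

- **A1.** The learner is *blind*: after round $t$ it observes $\tilde f_t$ and nothing else. In particular, it does not observe $A$, $B$, $h_t$ or $f_t(h_t)$.
- **A2.** Each $\tilde f_t$ is convex, and at every point the learner can compute a subgradient of dual norm at most $\tilde L$.
- **A3.** Each $f_t$ is $L$-Lipschitz.
- **A4.** The learner has a lower semicontinuous, $\alpha$-strongly convex regularizer $R:\mathcal X\to[0,D]$ with minimum $0$.

Our algorithm uses one subgradient per round. The lower bounds allow the learner to see all of $\tilde f_t$.

**Definition 2.1.** The *memory profile* is $w_k=\|A^kB\|$. For real $n\ge0$, let
$$
K_p(n)=\Big(\sum_{1\le k\le n}k^{p/2}w_k^p\Big)^{1/p},\qquad K_p=K_p(T),\qquad \Gamma=\tilde L+LK_p .
$$

The capacity $H_p=(\sum_kk^p\|A^k\|^p)^{1/p}$ measures the effect of decisions that move a distance $k$ in $k$ rounds. The quantity $K_p$ corresponds to a distance $\sqrt k$. The following bound, essentially due to Kumar et al., relates movement to loss.

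**Lemma 2.2.** *For every admissible $p$,*
$$
|f_t(h_t)-\tilde f_t(x_t)|\le L\Big(\sum_{k=1}^{t-1}w_k^p\|x_t-x_{t-k}\|^p\Big)^{1/p}.
$$

### 2.3 Special Cases

**Profile instances.** Let $1=w_0\ge w_1\ge\dots\ge0$ and $p\in[1,2]$. Take $\mathcal X=[-1,1]$, $\mathcal H=\ell^p$ and $Bx=(x,0,\dots)$. Let $A$ be the weighted shift for which $h_t=(w_0x_t,w_1x_{t-1},\dots,w_{t-1}x_1,0,\dots)$. This instance has profile $w$, and $p$ is admissible.

**OCO with finite memory.** Here $w_k=1$ for $k<m$, $w_k=0$ otherwise, and $p=2$. We normalize $L=\tilde L/\sqrt m$, so that the bound on the observed gradients is the same for all $m$. For $m\le T$, we have $\Gamma=\tilde L\big(1+\sqrt{(m-1)/2}\big)$. For larger $m$ this is an upper bound.

**OCO with discounted infinite memory.** Here $w_k=\rho^k$. If $\tilde L=L\|w\|_p$ and $T\ge\tau=(1-\rho)^{-1}$, then $\Gamma=\Theta(\tilde L\sqrt\tau)$.

## 3 Regret Analysis

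Write $S_t=g_1+\dots+g_t$ for the sum of the observed subgradients. Linearized FTRL plays the minimizer of $R+\langle\theta_{t+1},\cdot\rangle$ with $\theta_{t+1}=\eta S_t$. Algorithm 1 instead chooses $\theta_{t+1}$ so that a weighted sum of *moving averages* of the $\theta$'s equals $S_t$. There are averages at every dyadic time scale, and their weights respond to the movement of the iterates.

Let $J=\lceil\log_2T\rceil$ and $n_j=J-j+1$. The averages are indexed by $i\in\{1,\dots,J\}\times\{0,1\}$, with parameters
$$
\beta_{(j,0)}=\beta_{(j,1)}=2^{-j},\qquad \lambda_{(j,0)}=1,\qquad\lambda_{(j,1)}=n_j .
$$

---

**Algorithm 1: Diffusive FTRL**

*Input:* horizon $T$, step size $\eta>0$, regularizer $R$ with range bound $D$.

Set $x_1=\arg\min R$, $\bar\theta_{i,1}=0$ and $\bar z_{i,1}=0$. Give each index $i=(j,\cdot)$ a weight $\mu_{i,1}$ proportional to $2^j$, with total weight $1/\eta$. Write
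$$
W_t=\sum_i\mu_{i,t},\qquad \psi_{i,t}(x)=R(x)+\langle\bar\theta_{i,t},x\rangle-\bar z_{i,t}.
$$

For $t=1,\dots,T$:

1. Play $x_t$ and receive $g_t$.
2. Set $\theta_{t+1}=\big(S_t-\sum_i\mu_{i,t}(1-\beta_i)\bar\theta_{i,t}\big)\big/\sum_i\mu_{i,t}\beta_i$.
3. Let $x_{t+1}$ minimize $R+\langle\theta_{t+1},\cdot\rangle$ over $\mathcal X$, and let $z_{t+1}$ be the minimum value.
4. Set $(\bar\theta_{i,t+1},\bar z_{i,t+1})=(1-\beta_i)(\bar\theta_{i,t},\bar z_{i,t})+\beta_i(\theta_{t+1},z_{t+1})$.
5. Set
$$
d_{i,t}=\beta_i\min\Big\{\frac{\psi_{i,t}(x_{t+1})}{4D},\frac1{2\lambda_i}\Big\},\qquad
\mu_{i,t+1}=\mu_{i,t}\,\frac{1+\lambda_id_{i,t}}{1+\lambda_ir_t},
$$
where $r_t\in[0,1)$ is the unique value for which $(1-r_t)W_{t+1}=W_t$.

---

A round requires one FTRL-type minimization, $O(\log T)$ vector operations, and the solution of one monotone scalar equation. The main guarantee does not refer to any dynamics.

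**Theorem 3.1.** *Run Algorithm 1 on any vectors $g_t$ of dual norm at most $\tilde L$, possibly chosen adaptively. Simultaneously for all $u\in\mathcal X$, $p\in[1,2]$ and $a_1,\dots,a_T\ge0$,*
$$
\sum_{t=1}^T\langle g_t,x_t-u\rangle+\sum_{t=1}^T\Big(\sum_{k=1}^{t-1}a_k^p\|x_t-x_{t-k}\|^p\Big)^{1/p}
\le\frac{4D}\eta+CZ\sqrt{\log\Big(e+\frac{\eta Z}D\Big)},
$$
*where $Z=\big(\tilde L+(\sum_kk^{p/2}a_k^p)^{1/p}\big)\sqrt{DT/\alpha}$.*

The proof (Appendix B) tracks the growth $\Lambda=\log(W_{T+1}/W_1)$ of the total weight. It shows that
$$
\sum_t\langle g_t,x_{t+1}-u\rangle\le\frac D\eta\,(4-e^\Lambda),\qquad
\sum_{t>k}\|x_t-x_{t-k}\|\le C\sqrt{\frac D\alpha\,kT(1+\Lambda)}\quad\text{for every }k. \tag{1}
$$
Thus movement beyond that of a random walk, at any lag, forces an exponentially large negative term into the regret. Taking $a_k=Lw_k$ gives the policy regret bound.

**Theorem 3.2.** *Under A1–A4, run Algorithm 1 with $g_t\in\partial\tilde f_t(x_t)$. For every $(\mathcal H,A,B)$ and every admissible $p$,*
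$$
R_T\le\frac{4D}\eta+C\,\Gamma\sqrt{\frac{DT}\alpha\,\log\Big(e+\eta\Gamma\sqrt{\frac T{\alpha D}}\Big)} .
$$

For the lower bound, say that a possibly randomized learner on $[-1,1]$ *keeps the promise* $U$ if its expected regret is at most $U$ on every sequence of memoryless losses $x\mapsto g_tx$ with $|g_t|\le\tilde L$.

**Theorem 3.3.** *Consider any profile instance. Let $\tilde L=L(\sum_{k=0}^Tw_k^p)^{1/p}$ and $\ell=\log(e+\Gamma\sqrt T/U)$, and assume that*
$$
K_p\big(T/(3\ell)\big)\ge\tfrac12K_p. \tag{2}
$$
*For every blind learner that keeps the promise $U$, there are linear losses satisfying A2 and A3 on which*
$$
\mathbb E R_T\ge c\,\Gamma\sqrt{T\ell}.
$$

Condition (2) says that the memory fits within the horizon. Any promise that can be kept satisfies $U\ge\tilde L\sqrt{T/2}$. So if $K_p(\infty)<\infty$, the condition holds for all large $T$. The learner in Theorem 3.3 may even know the profile. It only lacks the knowledge of whether the memory is present.

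**Corollary 3.4.** *In the setting of Theorem 3.3, let $U\ge C\tilde L\sqrt T$. The smallest worst-case policy regret of a blind learner that keeps the promise $U$ is*
$$
\Theta\Big(\Gamma\sqrt{T\log\big(e+\Gamma\sqrt T/U\big)}\Big).
$$

**Specialization to OCO with finite memory.** With our normalization, the minimax regret on $[-1,1]$ for known $m$ is $\Theta(\tilde L\sqrt{mT})$ (Kumar et al., 2023).

**Theorem 3.5.** *With the memoryless step size $\eta=\sqrt{\alpha D/T}/\tilde L$, Algorithm 1 satisfies, for every memory length $m$,*
$$
R_T=O\Big(\tilde L\sqrt{\tfrac D\alpha\,mT\log(em)}\Big).
$$
*Conversely, let $\mathcal X=[-1,1]$, $m\ge2$ and $T\ge Cm\log m$. Every blind learner that keeps the promise $\tilde Lm^{1/4}\sqrt T$ has expected regret $\Omega(\tilde L\sqrt{mT\log m})$ on some problem with memory length $m$.*

The lower bound (Appendix C) divides time into $N\approx\log m$ phases. In each phase the observed gradients follow a random signal that persists for about $m$ rounds, and their amplitude doubles from one phase to the next. Gains from earlier phases are then too small to let the learner ignore the current one, so its promise forces it to keep following the signal. The losses also contain terms that vanish on constant decisions and charge the learner for following the signal. A blind learner cannot see these terms. On average they cost $\sqrt{mT/N}$ per phase, for a total of $\sqrt{mTN}$.

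**Comparison of upper bound with prior work.** Put $U=D/\eta$ and $Z=\tilde L\sqrt{mDT/\alpha}$. For finite memory, the FTRL bound of Kumar et al. is of order $U+Z^2/U$. Whatever $\eta$ is chosen, that bound is suboptimal by a factor $\Omega(m^{1/4})$ at memory length $1$ or $m$. Theorem 3.2 replaces it by $U+Z\sqrt{\log(e+Z/U)}$. The gain comes from controlling $\|x_t-x_{t-k}\|$ directly, instead of adding up $k$ single steps.

For general profiles with $\|B\|\le1$, Cauchy–Schwarz gives $K_p^2\le\|w\|_pH_p$. So $LK_p$ is at most their factor $\sqrt{L\tilde LH_p}$ when $\tilde L$ takes its worst-case value $L\|w\|_p$. Their tuned bound can be better when $\tilde L$ is much smaller.

Several ingredients have precedents. The first inequality in (1) refines the be-the-leader argument (Kalai and Vempala, 2005). The weight update combines Prod (Cesa-Bianchi et al., 2007) with index-dependent learning rates (Bubeck et al., 2017). Averages at several time scales appear in aggregated momentum (Lucas et al., 2019). Balancing an exponential gain against a square-root cost is standard in parameter-free learning (McMahan and Orabona, 2014). Finally, (1) was suggested by the exponential integrability of the quadratic variation of a bounded martingale (Garsia, 1973), together with the correspondence between martingale and regret inequalities (Rakhlin and Sridharan, 2017).

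## 4 Applications

The proofs for this section are in Appendices D and E.

### 4.1 Online Linear Control

**Background.** A plant evolves as $s_{t+1}=Fs_t+Gu_t+\nu_t$, where $F$ has spectral radius less than one and the disturbances $\nu_t$ are adversarial (Agarwal et al., 2019). The inputs lie in a closed convex subset $\mathcal U$ of the Euclidean unit ball, with $0\in\mathcal U$. The controller observes $s_t$, chooses $u_t$, and then observes a convex $L_0$-Lipschitz cost function $c_t(s,u)$. We measure regret against the best constant input under the same disturbances. The controller knows the steady-state gain $P=(I-F)^{-1}G$, but neither $F$ nor $G$.

**Formulation as OCO with hidden memory.** Let $(\delta_t^s,\delta_t^u)$ be a subgradient of $c_t$ at $(s_t,u_t)$. Run Algorithm 1 on $\mathcal U$ with $g_t=P^\top\delta_t^s+\delta_t^u$, $R=\frac12\|\cdot\|^2$ and $\eta=1/(L_0\sqrt T)$.

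**Theorem 4.1.** *Let $K=\sum_{k\ge1}\sqrt k\,\|F^{k-1}G\|$. On every stable plant with gain $P$, this controller has regret*
$$
O\Big(L_0(1+K)\sqrt{T\log(e+K)}\Big).
$$

Consider the scalar plants
$$
s_{t+1}=\rho s_t+(1-\rho)u_t+\nu_t,\qquad s_1=0,\quad |u_t|\le1,\quad|\nu_t|\le2,
$$
with time constant $\tau=(1-\rho)^{-1}$ and linear costs whose coefficients lie in $[-1,1]$. All of them have gain one and $K\le\sqrt\tau$. Regret $O(\sqrt{\tau T})$ is achievable when $\tau$ is known, and Theorem 4.1 gives $O(\sqrt{\tau T\log(e\tau)})$ when it is not. Observing the state does not remove the logarithm, because disturbances can make a slow plant look fast.

**Theorem 4.2.** *Let $\tau\ge C$ be an integer and $T\ge\tau\log_2\tau$. Suppose that a deterministic controller always has regret at most $\tau^{1/4}\sqrt T$ on the scalar plant with $\rho=0$. Then its worst-case regret on the plant with time constant $\tau$ is $\Omega(\sqrt{\tau T\log\tau})$.*

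**Comparison with prior work.** Hebbar and Langbort (2025) obtain $O(\sqrt T)$ regret for this benchmark by a gradient method whose step size depends on the stability parameters of the plant. We use the same linearization at the observed state. Controllers that use only $P$ are also central to feedback optimization. There, stability is usually obtained by making the controller slow relative to the plant (Hauswirth et al., 2021), or under additional conditions (Bianchi and Dörfler, 2024). Theorem 4.1 concerns regret rather than stability, and it needs no bound on the speed of the plant.

### 4.2 Online Performative Prediction

**Background.** In performative prediction the data distribution responds to the deployed decision (Perdomo et al., 2020). Let $\mathcal X$ be a closed convex subset of the Euclidean unit ball containing $0$. A decision $x$ induces the law $\mathcal D(x)$ of $\xi+Fx$, where $\xi$ is an integrable random vector. Suppose that a fraction $\omega_k$ of the population responds after $k\ge1$ rounds, so that the data distribution is the mixture
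$$
p_t=\sum_{k\ge1}\omega_k\mathcal D(x_{t-k}).
$$
Here $x_s=x_0\in\mathcal X$ for $s\le0$. The loss is $\mathbb E_{z\sim p_t}l_t(x_t,z)$, where $l_t$ is jointly convex and $L_0$-Lipschitz. The benchmark is the best decision held fixed from round 1. Kumar et al. (2023) study the geometric model $\omega_k=(1-\rho)\rho^{k-1}$ of Ray et al. (2022) with $\rho$ known. We assume that $\mathcal D$ is known, that $\omega$ is arbitrary and unknown, and that no samples are observed.

**Formulation as OCO with hidden memory.** Run Algorithm 1 on subgradients of the long-run risk $\bar f_t(x)=\mathbb E\,l_t(x,\xi+Fx)$, with $R=\frac12\|\cdot\|^2$ and $\eta=1/(L_0(1+\|F\|)\sqrt T)$.

**Theorem 4.3.** *Let $K=\sum_k\sqrt k\,\omega_k$. For every response-time distribution $\omega$, the policy regret is*
$$
O\Big(L_0(1+\|F\|K)\sqrt{T\log(eK)}\Big).
$$

In the geometric model $K\le(1-\rho)^{-1/2}$. As $\rho\to1$, this matches the rate of Kumar et al. up to the factor $\sqrt{\log(eK)}$.

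## 5 Conclusion

One sequence of decisions can be nearly optimal for all memories at once. For memory length $m$ the price is $\Theta(\sqrt{\log m})$, and Corollary 3.4 gives the full trade-off for nonincreasing profiles.

Some questions remain. For sequence dynamics with $p>2$ our upper bound uses $K_2$, and we do not claim that it is tight. We have not identified the leading constant in the price. Theorem 4.2 covers deterministic controllers, and a randomized controller may be able to do better against oblivious disturbances by probing the plant.

## References

- M. Abdullah, G. Iosifidis, S. E. Elayoubi, T. Chahed. Dynamic optimistic constrained OCO with memory via delay equivalence. arXiv:2611.08302, 2026.
- N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh. Online control with adversarial disturbances. ICML, 2019.
- O. Anava, E. Hazan, S. Mannor. Online learning for adversaries with memory: price of past mistakes. NeurIPS, 2015.
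- R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.
- M. Bianchi, F. Dörfler. A stability condition for online feedback optimization without timescale separation. arXiv:2412.10964, 2024.
- S. Bubeck, N. Devanur, Z. Huang, R. Niazadeh. Online auctions and multi-scale online learning. EC, 2017.
- Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. COLT, 2024.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
- A. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.
- A. Hauswirth, S. Bolognani, G. Hug, F. Dörfler. Timescale separation in autonomous optimization. IEEE Transactions on Automatic Control, 2021.
- V. Hebbar, C. Langbort. Revisiting regret benchmarks in online non-stochastic control. arXiv:2504.16581, 2025.
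- A. Jacobsen, E. Esposito, H. Qiu, M. Zhang. Strongly adaptive online learning with time-varying movement costs. arXiv:2610.32740, 2026.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- W. Koolen. The Pareto regret frontier. NeurIPS, 2013.
- R. Kumar, S. Dean, R. Kleinberg. Online convex optimization with unbounded memory. NeurIPS, 2023. arXiv:2210.09903.
- O. Lepski. On a problem of adaptive estimation in Gaussian white noise. Theory of Probability and Its Applications, 1990.
- J. Lucas, S. Sun, R. Zemel, R. Grosse. Aggregated momentum: stability through passive damping. ICLR, 2019.
- H. B. McMahan, F. Orabona. Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. COLT, 2014.
- J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. ICML, 2020.
- H. Qiu, A. Jacobsen, E. Esposito, M. Zhang. Parameter-free dynamic regret: time-varying movement costs, delayed feedback, and memory. arXiv:2602.06902, 2026.
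- A. Rakhlin, K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. COLT, 2017.
- M. Ray, L. Ratliff, D. Drusvyatskiy, M. Fazel. Decision-dependent risk minimization in geometrically decaying dynamic environments. AAAI, 2022.
- P. Zhao, Y.-H. Yan, Y.-X. Wang, Z.-H. Zhou. Non-stationary online learning with memory and non-stochastic control. JMLR, 2023.

## Organization of the Appendix

Appendix A proves Lemma 2.2. Appendices B and C prove the upper and lower bounds of Section 3. Appendices D and E treat the two applications.

## A Framework

*Proof of Lemma 2.2.* By A3, the left side is at most $L\|\sum_{k=1}^{t-1}A^kB(x_{t-k}-x_t)\|$. The $k$-th summand has norm at most $w_k\|x_t-x_{t-k}\|$. For $p=1$, apply the triangle inequality. Under linear sequence dynamics the summands lie in different copies of $\mathcal W$. The norm of their sum is then the $\ell^{p'}$-norm of their norms, which is at most the $\ell^p$-norm. ∎

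## B Regret Analysis: Upper Bounds

Let $\Delta=\sqrt{8D/\alpha}$. Strong convexity at the midpoint of $x,y\in\mathcal X$ gives $0\le D-\frac\alpha8\|x-y\|^2$, so $\mathcal X$ has diameter at most $\Delta$.

For $t\ge2$, put $b_t=R+\langle\theta_t,\cdot\rangle-z_t$. In this appendix, put $b_t=R$ and $x_t=x_1$ for $t\le1$. Strong convexity and Step 4 give
$$
b_t(x_t)=0,\qquad b_t(x)\ge\frac{4D}{\Delta^2}\|x-x_t\|^2,\qquad
\psi_{i,t}=\sum_{k\ge0}\beta_i(1-\beta_i)^kb_{t-k}\ge0\quad\text{on }\mathcal X. \tag{3}
$$
In particular, $d_{i,t}\ge0$. The function
$$
r\mapsto(1-r)\sum_i\mu_{i,t}\frac{1+\lambda_id_{i,t}}{1+\lambda_ir}
$$
is continuous and strictly decreasing on $[0,1]$. It is at least $W_t$ at $0$ and vanishes at $1$. Hence $r_t$ is well defined and $W_{t+1}\ge W_t$. Recall that $W_1=1/\eta$ and $\Lambda=\log(W_{T+1}/W_1)\ge0$.

We first record the properties of the weights.

**Lemma B.1.** *For every index $i=(j,\cdot)$ and every $t$:*

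*(a) $\mu_{i,t}\ge(1-\beta_i/2)\mu_{i,t+1}$.*

*(b) $\sum_{t=1}^Td_{i,t}\le4\Lambda+3n_j/\lambda_i$.*

*Moreover:*

*(c) $\sum_{t=1}^T\sum_i\mu_{i,t}d_{i,t}\ge W_{T+1}-2W_1$.*

*Proof.* Since $\lambda_id_{i,t}\le\beta_i/2$ and $r_t\ge0$, we have $\mu_{i,t+1}\le(1+\beta_i/2)\mu_{i,t}$. This implies (a).

For (b), note that $r_t\le-\log(1-r_t)=\log(W_{t+1}/W_t)$, so $\sum_tr_t\le\Lambda$. The initial weights satisfy $W_1/\mu_{i,1}\le2^{n_j+1}$. We use $\log(1+y)\ge y/2$ for $y\in[0,1]$, and $\log(1+y)\le y$, to obtain
$$
\frac{\lambda_i}2\sum_td_{i,t}-\lambda_i\Lambda\le\log\frac{\mu_{i,T+1}}{\mu_{i,1}}\le\Lambda+(n_j+1)\log2 .
$$
Since $\lambda_i\ge1$ and $n_j\ge1$, this gives (b).

For (c), let $\Phi_t=\sum_i\mu_{i,t}/\lambda_i\in[0,W_t]$. Divide the identity $\mu_{i,t+1}(1+\lambda_ir_t)=\mu_{i,t}(1+\lambda_id_{i,t})$ by $\lambda_i$ and sum over $i$. As $r_tW_{t+1}=W_{t+1}-W_t$, we get
$$
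\sum_i\mu_{i,t}d_{i,t}=\Phi_{t+1}-\Phi_t+W_{t+1}-W_t .
$$
Summing over $t$ proves (c). ∎

The next lemma shows that growth of the total weight lowers the regret.

**Lemma B.2.** *For every $u\in\mathcal X$, we have $\sum_{t=1}^T\langle g_t,x_{t+1}-u\rangle\le\frac D\eta(4-e^\Lambda)$.*

*Proof.* Put $\mu_{i,0}=\mu_{i,1}$, $W_0=W_1$ and $S_0=0$. For $0\le t\le T$, let $\Psi_t=\sum_i\mu_{i,t}\psi_{i,t+1}\ge0$. Then $\Psi_0=W_0R$.

Steps 2 and 4 ensure that $\sum_i\mu_{i,t}\bar\theta_{i,t+1}=S_t$. Thus $\Psi_t-\Psi_{t-1}$ equals $(W_t-W_{t-1})R+\langle g_t,\cdot\rangle$ plus a constant. Evaluating it at $x_{t+1}$ and at $u$ yields
$$
\langle g_t,x_{t+1}-u\rangle\le(\Psi_t-\Psi_{t-1})(x_{t+1})-(\Psi_t-\Psi_{t-1})(u)+D(W_t-W_{t-1}).
$$
Since $b_{t+1}(x_{t+1})=0$, Lemma B.1(a) and the definition of $d_{i,t}$ give
$$
\begin{aligned}
(\Psi_t-\Psi_{t-1})(x_{t+1})&=\sum_i\big((1-\beta_i)\mu_{i,t}-\mu_{i,t-1}\big)\psi_{i,t}(x_{t+1})\\
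&\le-\sum_i\frac{\beta_i}2\mu_{i,t}\psi_{i,t}(x_{t+1})\le-2D\sum_i\mu_{i,t}d_{i,t}.
\end{aligned}
$$
Sum over $t$, and use $\Psi_0(u)\le DW_0$, $\Psi_T(u)\ge0$ and Lemma B.1(c). The total is at most
$$
-2D(W_{T+1}-2W_1)+DW_T\le4DW_1-DW_{T+1}.\qquad∎
$$

Next we show that the same number $\Lambda$ controls the movement at every scale, outside a small set of rounds.

**Lemma B.3.** *For each $j\in\{1,\dots,J\}$ there is a set $E_j\subseteq\{1,\dots,T+1\}$ with $|E_j|\le10n_j^22^j$ such that, for all $1\le k\le2^j$,*
$$
\sum_{t\le T+1,\ t\notin E_j}\|x_t-x_{t-k}\|^2\le C\,2^j(1+\Lambda)\Delta^2 .
$$

*Proof.* Let $m=2^j$ and $\beta=1/m$, and define
$$
v_t=\Delta^{-2}\sum_{k\ge1}\beta(1-\beta)^{k-1}\|x_t-x_{t-k}\|^2\in[0,1].
$$
By (3), both indices $i=(j,\cdot)$ satisfy $d_{i,t-1}\ge\beta\min\{v_t,1/(2\lambda_i)\}$ for $2\le t\le T+1$.

Let $I_n=\{(n-1)m+1,\dots,nm\}$ and $M=\lfloor(T+1)/m\rfloor$. For $1\le n<M$, put $V_n=\min_{t\in I_{n+1}}v_t$. Each block has $1/\beta$ rounds, so Lemma B.1(b) gives
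$$
\sum_{n=1}^{M-1}\min\Big\{V_n,\frac1{2\lambda_i}\Big\}\le4\Lambda+\frac{3n_j}{\lambda_i}. \tag{4}
$$

Let $t'\in I_{n+1}$ attain $V_n$. Every $s\in I_{n-1}\cup I_n$ satisfies $1\le t'-s<3m$. Since $(1-\beta)^m\ge1/4$, the weight of $\|x_{t'}-x_s\|^2/\Delta^2$ in $v_{t'}$ is at least $\beta/64$. Hence, for $k\le m$,
$$
\sum_{t\in I_n}\|x_t-x_{t-k}\|^2\le4\sum_{s\in I_{n-1}\cup I_n}\|x_s-x_{t'}\|^2\le256\,m\Delta^2V_n. \tag{5}
$$

Fewer than $2m$ rounds lie outside $I_1,\dots,I_{M-1}$. Put these rounds in $E_j$, and consider two cases.

*Case 1: $n_j\le1+\Lambda$.* Apply (4) with $\lambda_i=1$. Since $V_n\le1$, we get $\sum_nV_n\le8\Lambda+6n_j\le14(1+\Lambda)$.

*Case 2: $n_j>1+\Lambda$.* Apply (4) with $\lambda_i=n_j$. Its right side is $4\Lambda+3\le4n_j$, so at most $8n_j^2$ blocks $I_n$ have $V_n>1/(2n_j)$. Add these blocks to $E_j$. Over the remaining blocks, $\sum_nV_n\le4\Lambda+3$.

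In both cases, summing (5) over the blocks outside $E_j$ proves the lemma. ∎

**Lemma B.4.** *Let $p\in[1,2]$, $a_1,\dots,a_T\ge0$ and $\kappa=(\sum_kk^{p/2}a_k^p)^{1/p}$. Then*
$$
\sum_{t=1}^{T+1}\Big(\sum_{k=1}^Ta_k^p\|x_t-x_{t-k}\|^p\Big)^{1/p}\le C\kappa\Delta\sqrt{T(1+\Lambda)} .
$$

*Proof.* Let $j(k)=\max\{1,\lceil\log_2k\rceil\}$, so that $k\le2^{j(k)}\le2k$. By the triangle inequality in $\ell^p$, we may treat separately the pairs $(t,k)$ with $t\notin E_{j(k)}$ and those with $t\in E_{j(k)}$.

For the first group, put $y_{t,k}=\|x_t-x_{t-k}\|\,\mathbf 1\{t\notin E_{j(k)}\}$. Cauchy–Schwarz in $t$, followed by the triangle inequality in $\ell^{2/p}$, gives
$$
\sum_t\Big(\sum_ka_k^py_{t,k}^p\Big)^{1/p}\le\sqrt{T+1}\,\Big(\sum_ka_k^p\Big(\sum_ty_{t,k}^2\Big)^{p/2}\Big)^{1/p}.
$$
By Lemma B.3, this is at most $C\kappa\Delta\sqrt{T(1+\Lambda)}$.

For the second group, note that $(\sum_{k:j(k)=j}a_k^p)^{1/p}\le2^{(1-j)/2}\kappa$ and $2^j\le4T\,2^{-n_j}$. The contribution is therefore at most
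$$
\sum_{j=1}^J|E_j|\,\Delta\,2^{(1-j)/2}\kappa\le C\kappa\Delta\sum_{j=1}^Jn_j^22^{j/2}\le C\kappa\Delta\sqrt T\sum_{n\ge1}n^22^{-n/2},
$$
and the last series converges. ∎

*Proof of Theorem 3.1.* We have
$$
\sum_t\langle g_t,x_t-u\rangle\le\sum_t\langle g_t,x_{t+1}-u\rangle+\tilde L\sum_t\|x_{t+1}-x_t\|.
$$
Bound the first sum on the right by Lemma B.2, and the second by Lemma B.4 with coefficients $(\tilde L,0,\dots,0)$. Then apply Lemma B.4 to the given $a_k$. With $U=D/\eta$ and $Z'=CZ$, the left side of the theorem is at most
$$
4U-Ue^\Lambda+Z'\sqrt{1+\Lambda}.
$$
Let $\Lambda_0=\max\{0,\log(Z'/U)\}$. Then $Z'e^{-\Lambda_0}\le U$, and
$$
\sqrt{1+\Lambda}\le\sqrt{1+\Lambda_0}+\max\{0,\Lambda-\Lambda_0\}\le\sqrt{1+\Lambda_0}+e^{\Lambda-\Lambda_0}.
$$
So the bound is at most $4U+Z'\sqrt{1+\Lambda_0}$, as required. ∎

*Proof of Theorem 3.2.* Convexity gives $\tilde f_t(x_t)-\tilde f_t(u)\le\langle g_t,x_t-u\rangle$. Add the bound of Lemma 2.2 and apply Theorem 3.1 with $a_k=Lw_k$. ∎

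## C Regret Analysis: Lower Bounds

We use Khintchine's inequality in the following form: a sum of $n$ independent uniform signs has expected absolute value at least $\sqrt{n/2}$. It shows that a learner can keep the promise $U$ only if $U\ge\tilde L\sqrt{T/2}$.

The next lemma isolates the effect of doubling the amplitude.

**Lemma C.1.** *Let $0=T_0<\dots<T_N$, and call $(T_{i-1},T_i]$ phase $i$. Let $\sigma_t$ be bounded random variables whose sums $\Sigma_i$ over the phases are independent, have mean zero, and satisfy $\mathbb E|\Sigma_i|\ge\varsigma$. In phase $i$, put $g_t=\epsilon_i\sigma_t$ with $\epsilon_i=2^{i-N}$. Suppose that $2^NU\le\varsigma$, and that the random variables $x_t\in[-1,1]$ satisfy*
$$
\mathbb E\Big[\sum_{t\le T_i}g_tx_t+\Big|\sum_{t\le T_i}g_t\Big|\Big]\le U\qquad(i=1,\dots,N). \tag{6}
$$
*Then $\mathbb E\sum_{t\le T_N}(g_t-\sigma_t)x_t\ge(N-1)\varsigma/4$.*

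*Proof.* Let $Q_i=-\mathbb E\sum_{t\le T_i}g_tx_t$. Conditioning on $\Sigma_i$ and using Jensen's inequality gives $\mathbb E|\sum_{t\le T_i}g_t|\ge\epsilon_i\varsigma$. Hence $Q_i\ge\epsilon_i\varsigma-U\ge\epsilon_i\varsigma/2$. Since $Q_0=0$ and $\epsilon_N=1$, summation by parts yields
$$
\mathbb E\sum_{t\le T_N}(g_t-\sigma_t)x_t=\sum_{i=1}^N\Big(\frac1{\epsilon_i}-1\Big)(Q_i-Q_{i-1})=\sum_{i=1}^{N-1}\frac{Q_i}{2\epsilon_i}\ge\frac{(N-1)\varsigma}4 .\qquad∎
$$

*Proof of Theorem 3.3.* Fix an integer $N\ge1$ such that $n=\lfloor T/(3N)\rfloor\ge1$. We construct random losses and choose $N$ at the end.

*Coefficients.* Let $p^*$ be the conjugate exponent of $p$. Choose $\phi\in\mathbb R_{\ge0}^n$ with $\|\phi\|_{p^*}=1$ that attains equality in Hölder's inequality against $(\sqrt k\,w_{2k-1})_{k\le n}$. Put $\gamma_k=Lw_{2k-1}\phi_k/3$. Since $w$ is nonincreasing, pairing the lags $2k-1$ and $2k$ gives $K_p(n)^p\le2^{1+p/2}\sum_{k\le n}k^{p/2}w_{2k-1}^p$. Therefore
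$$
\sum_k\gamma_k\sqrt k\ge\frac{LK_p(n)}{6\sqrt2},\qquad\sum_k\gamma_k\le\tilde L, \tag{7}
$$
where the second inequality is Hölder's.

*Signal.* Use $N$ phases of $3n$ rounds each, followed by zero losses. Within a phase, number the rounds $1,\dots,3n$, and draw fresh independent standard Gaussians $\xi_1,\dots,\xi_{2n}$. For $n<t\le2n$ and $1\le k\le n$, let
$$
Y_{t,k}=\sin\frac{\xi_{t-k+1}+\dots+\xi_t}{\sqrt k},\qquad\sigma_t=\sum_k\gamma_kY_{t,k}.
$$
Set $\sigma_t=0$ in the other rounds. The phase sums $\Sigma_i$ are independent and have mean zero.

Jointly Gaussian standard variables $X,X'$ with correlation $\varrho\ge0$ satisfy $\mathbb E[\sin X\sin X']=e^{-1}\sinh\varrho\ge\varrho/e$. Take $X'=(\xi_1+\dots+\xi_{2n})/\sqrt{2n}$, whose correlation with the argument of $Y_{t,k}$ is $\sqrt{k/(2n)}$. By (7),
$$
\mathbb E|\Sigma_i|\ge\mathbb E[\Sigma_i\sin X']\ge\frac ne\sum_k\gamma_k\sqrt{\frac k{2n}}\ge\varsigma:=\frac{L\sqrt n\,K_p(n)}{33}.
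$$

*Losses.* In phase $i$, each pair $(t,k)$ above contributes two terms:

- a *visible* term $\epsilon_i\gamma_kY_{t,k}\,x_{t-k}$ to the loss of round $t$;
- a *hidden* term $(1-\epsilon_i)\gamma_kY_{t,k}\,(x_{t-k}-x_t)$ to the loss of round $t+k-1$.

The loss of any round $s$ is then a sum of three linear forms $\sum_k\gamma'_kx_{s-l(k)}$ with $|\gamma'_k|\le\gamma_k$. Their lag maps are $l(k)=k$, $l(k)=2k-1$ and $l(k)=k-1$. Each map is injective and satisfies $w_{l(k)}\ge w_{2k-1}$. As a function of $h_s$, each form therefore has coefficients bounded by $L\phi_k/3$, and so it is $L/3$-Lipschitz. This proves A3.

The hidden terms vanish on constant decisions, so $\tilde f_t(x)=g_tx$ with $g_t=\epsilon_i\sigma_t$. By (7), $|g_t|\le\tilde L$, which proves A2.

*Regret.* A blind learner's decision $x_t$ depends only on $g_1,\dots,g_{t-1}$ and its own randomness. Thus $x_{t-k}$ is independent of $Y_{t,k}$, which has mean zero. It follows that
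$$
\mathbb ER_T=\mathbb E\sum_t(g_t-\sigma_t)x_t+\mathbb E\Big|\sum_tg_t\Big|. \tag{8}
$$
Up to the end of phase $i$, the learner acts as it would on the memoryless sequence $g_1,\dots,g_{T_i},0,\dots,0$. Its promise therefore implies (6). By Lemma C.1,
$$
\mathbb ER_T\ge(N-1)\varsigma/4\qquad\text{whenever }2^NU\le\varsigma. \tag{9}
$$

*Choice of $N$.* Let $y=\Gamma\sqrt T/U$, so that $\ell=\log(e+y)$.

Suppose first that $y$ exceeds a large universal constant. Since $U\ge\tilde L\sqrt{T/2}$, we have $\Gamma\ge2\tilde L$ and hence $LK_p\ge\Gamma/2$. Take $N=\lfloor\ell\rfloor\ge2$. By (2), $K_p(n)\ge K_p/2>0$, so $n\ge1$ and $n\ge T/(6N)$. Thus
$$
\varsigma\ge c\,\Gamma\sqrt{T/\ell}=cyU/\sqrt\ell .
$$
For large $y$ this exceeds $(e+y)^{\log2}U\ge2^NU$. Now (9) gives $\mathbb ER_T\ge c\,\Gamma\sqrt{T\ell}$.

Otherwise $\ell=O(1)$. If $K_p>0$, take $N=1$. Then $g_t=\sigma_t$, and (8) and (2) give $\mathbb ER_T\ge\varsigma\ge cLK_p\sqrt T$. The losses $\pm Lx_t$ with independent signs give $\mathbb ER_T\ge L\sqrt{T/2}$. Since $\Gamma\le L+2LK_p$, one of these bounds is at least $c\,\Gamma\sqrt T$.

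In each case, some realization of the random losses gives at least the average regret. ∎

*Remark.* Multiplying only the visible terms by a constant $a\in(0,1]$ leaves the learner's expected loss unchanged. So (9) also follows from a regret guarantee of $aU$ for slopes at most $a\tilde L$. The logarithm is therefore not caused by the normalization in Section 2.3.

*Proof of Corollary 3.4.* The lower bound is Theorem 3.3. For the upper bound, use $R(x)=x^2/2$. By Theorem 3.1 with $a_k=0$, there is a universal $C_1$ such that the memoryless regret is at most $C_1D/\eta$ whenever $D/\eta\ge\tilde L\sqrt T$. If $U\ge C_1\tilde L\sqrt T$, the choice $D/\eta=\min\{U/C_1,\Gamma\sqrt T\}$ therefore keeps the promise. Theorem 3.2 then gives regret $O(\Gamma\sqrt{T\ell})$. ∎

*Proof of Theorem 3.5.* For the upper bound, substitute $\Gamma\le2\tilde L\sqrt m$ into Theorem 3.2. For the lower bound, $\Gamma=\Theta(\tilde L\sqrt m)$ and $U=\tilde Lm^{1/4}\sqrt T$ give $\ell=\Theta(\log m)$. Hence $T/(3\ell)\ge m$, condition (2) holds, and Theorem 3.3 applies. ∎

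## D Online Linear Control

*Proof of Theorem 4.1.* Put $G_k=F^{k-1}G$, so that $P=\sum_{k\ge1}G_k$ and $\|P\|\le K$. Let $s_t^u$ be the state under the constant input $u$. The disturbances and the initial state cancel in the difference
$$
s_t-s_t^u=P(u_t-u)+\sum_{k<t}G_k(u_{t-k}-u_t)-\sum_{k\ge t}G_k(u_t-u).
$$
By convexity of $c_t$, the regret against $u$ is at most
$$
\sum_t\langle g_t,u_t-u\rangle+L_0\sum_t\sum_{k<t}\|G_k\|\,\|u_t-u_{t-k}\|+2L_0\sum_k\min\{k,T\}\|G_k\|.
$$
The last term is at most $2L_0K\sqrt T$, because $\min\{k,T\}\le\sqrt{kT}$. Apply Theorem 3.1 to the first two terms, with $p=1$, $a_k=L_0\|G_k\|$ and $\tilde L=L_0(1+K)$. ∎

*Proof of Theorem 4.2.* Let $\rho=1-1/\tau$, $N=\lfloor\frac18\log_2\tau\rfloor$ and $n=\lfloor(T-1)/(N\tau)\rfloor\ge T/(2N\tau)$. Use $N$ phases, each made of $n$ blocks of $\tau$ rounds, so that $T_N<T$.

Draw an independent uniform sign for each block. Let $\zeta_t$ be the sign of the block containing $t$, and let $q_t\in\{1,\dots,\tau\}$ be the number of rounds left in that block, including $t$. Put $\sigma_t=\rho^{q_t}\zeta_t$, and $g_t=\epsilon_i\sigma_t$ in phase $i$. Outside the phases, let $\zeta_t=\sigma_t=g_t=0$. The costs are
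$$
c_t(s,u)=\zeta_{t-1}s+(g_t-\zeta_t)u .
$$
Their coefficients lie in $[-1,1]$. Since $\rho^\tau\ge1/4$, Khintchine's inequality gives
$$
\mathbb E|\Sigma_i|\ge\frac\tau4\sqrt{\frac n2}\ge\varsigma:=\frac18\sqrt{\frac{\tau T}N}.
$$
For $U=\tau^{1/4}\sqrt T$ and $\tau\ge C$, we have $2^NU\le\tau^{3/8}\sqrt T\le\varsigma$.

*The fast plant.* Run the controller on $s_{t+1}=u_t$, and call its inputs $u_t$, with $u_0=0$. The total cost telescopes to $\sum_tg_tu_t$, and the same holds for constant inputs. Setting $\zeta_t$ and $g_t$ to zero after round $T_i$ leaves $u_1,\dots,u_{T_i}$ unchanged. The assumed regret bound therefore implies (6) with $x_t=u_t$.

*The slow plant.* Use the disturbances $\nu_t=\rho(u_t-u_{t-1})$, which satisfy $|\nu_t|\le2$. The controller is deterministic, so they are fixed once the signs are drawn. By induction, the controller sees the same states $s_{t+1}=u_t$ as on the fast plant and plays the same inputs. Its regret against the input $0$ is
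$$
\sum_t(\bar\zeta_t+g_t-\zeta_t)u_t,\qquad\text{where }\bar\zeta_t=(1-\rho)\sum_{k\ge0}\rho^k\zeta_{t+k}.
$$
Condition on the signs of the current and earlier blocks, which determine $u_t$. Then $\bar\zeta_t$ has conditional mean $(1-\rho^{q_t})\zeta_t=\zeta_t-\sigma_t$. The expected regret is thus at least $\mathbb E\sum_t(g_t-\sigma_t)u_t$. By Lemma C.1, this is at least $(N-1)\varsigma/4=\Omega(\sqrt{\tau T\log\tau})$. ∎

## E Online Performative Prediction

*Proof of Theorem 4.3.* The function $\bar f_t$ is convex and $L_0(1+\|F\|)$-Lipschitz. For $x,y\in\mathcal X$,
$$
\big|\mathbb E_{z\sim\mathcal D(y)}l_t(x,z)-\bar f_t(x)\big|\le L_0\|F\|\,\|x-y\| .
$$
Apply this to each component of the mixture, both for the learner and for a constant decision $x$. The regret against $x$ is at most
$$
\sum_t\langle g_t,x_t-x\rangle+L_0\|F\|\sum_t\sum_{k<t}\omega_k\|x_t-x_{t-k}\|+4L_0\|F\|\sum_k\min\{k,T\}\omega_k .
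$$
The last term is at most $4L_0\|F\|K\sqrt T$. Apply Theorem 3.1 with $p=1$ and $a_k=L_0\|F\|\omega_k$. Since $K\ge1$, we have $Z=O(L_0(1+\|F\|K)\sqrt T)$ and $\eta Z/D=O(K)$, which gives the stated bound. ∎
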